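\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\hE}{\hat{\mathbb{E}}}
\newcommand{\cE}{\check{\mathbb{E}}}
\newcommand{\hS}{\hat{\mathsf{S}}}
\newcommand{\cS}{\check{\mathsf{S}}}
\newcommand{\sL}{\mathsf{L}}
\newcommand{\risk}{\mathcal{R}}

\title{\bf Sharp Bounds on the Loss of Riccati Feedback in a Partially Observed Mean-Variance Stackelberg Game without Signalling}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\noindent{\bf Abstract:}\quad Lin and Shi derived a Riccati feedback for the leader of a partially observed linear Stackelberg game with Poisson jumps and mean-variance criteria. They assumed that the state does not enter the follower's observation and left the general case open. We determine the worst-case loss of this feedback when the follower sees both observations and his control does not reach the leader's sensor. Costs are measured in excess of the noise-free value, with the mean control chosen optimally. Let $k$ bound the follower's risk-weighted controllability Gramian. If $k<8+4\sqrt5$, the feedback is well defined and is within the factor
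\[
\Lambda(k)=\left(\frac{16(k+1)+k^2}{16(k+1)-k^2}\right)^2
\]
of the optimum. This factor is sharp, even under the assumption of Lin and Shi. For every $k>8+4\sqrt5$ the closed-loop system can have no solution. If the two players' Gramians commute, the sharp factor is $\kappa(k)=(k+2)^2/(4k+4)$ for all $k$. A different, memoryless feedback achieves $\kappa(k)$ without commutativity. No linear feedback of the filtered state with gains independent of the noise and sensors guarantees a smaller factor. If the follower's control may reach the leader's sensor, the loss of the Lin--Shi feedback is unbounded for every $k>0$.

\section{Introduction}

In a Stackelberg game the leader commits to a control and the follower replies optimally. For stochastic linear-quadratic games with complete information, Yong \cite{Yong02} showed that the leader controls a forward-backward system, and expressed her optimal control through Riccati equations. Partial and asymmetric information were treated in \cite{SWX16,ZS22}, and jumps in \cite{Moon21}.

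For a single controller with noisy observations, Sun and Xiong \cite{SX23} split the cost into a part determined by the filter and a part that no control can change. Li et al.\ \cite{LHSZ24} carried this orthogonal decomposition to games whose followers know more than the leader. Lin and Shi \cite{LS26} applied it to Poisson jumps and mean-variance criteria. Their leader uses a linear feedback of her filtered state, with gains that involve neither the noise nor the sensors. We call the resulting control \emph{separated}. They require the state coefficient $H_1$ in the follower's observation to vanish, and leave $H_1\neq0$ open.

Asymmetric information is known to interfere with separation. In discrete-time linear models of monetary policy, Svensson and Woodford \cite{SW04} showed that a better informed private sector makes estimation depend on optimization, although a form of certainty equivalence survives. Lubik, Matthes and Mertens \cite{LMM23} found that equilibria of such models can be indeterminate. For a single controller with action-dependent observations, performance gaps of certainty-equivalent control are studied in \cite{MZ26}. We know of no earlier sharp worst-case bound for a separated Stackelberg leader.

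This paper gives such bounds for the game of \cite{LS26}. We assume that the follower sees both observations and, except in item (5), that his control does not reach the leader's sensor. The dimension, the jumps and $H_1$ are arbitrary. The \emph{loss} of a control is its cost divided by the optimal cost, both taken in excess of the noise-free value and with the optimal mean. The \emph{strength} of the follower is the norm of his controllability Gramian, weighted by his risk aversion. For strength at most $k$ we prove the following.

(1) If $k<k_*:=8+4\sqrt5$, there is exactly one separated control, and its loss is at most $\Lambda(k)$. If the players' Gramians commute, the same holds for every $k$ with the bound $\kappa(k)$ (Theorem \ref{thm:upper}).

(2) Both bounds are sharp, already for a planar state, scalar controls and $H_1\equiv0$. The bound $\Lambda(k)$ remains sharp for constant coefficients if the dimension is unrestricted (Theorem \ref{thm:sharp}).

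(3) The threshold is exact. For every $k>k_*$ there are games with no separated control and games with infinitely many, although the optimal control exists and is unique (Theorem \ref{thm:threshold}).

(4) A memoryless Riccati feedback has loss at most $\kappa(k)$ for all $k$, without commutativity (Theorem \ref{thm:memoryless}). No linear feedback of the filtered state, even with memory, has a better guarantee if its gains are independent of the noise and sensors (Theorem \ref{thm:minimax}).

(5) If the follower's control may reach the leader's sensor, the loss of separated controls is unbounded for every $k>0$ (Theorem \ref{thm:signal}).

Thus $H_1\equiv0$ is not the condition that makes separation work. With the information structure used here (see Remark \ref{rem:reading}), the last step in the proof of \cite[Theorem 4.1]{LS26}, which treats the filtering errors as independent of the leader's control, fails in general. The reason is that the follower can forecast the leader's future observations, and hence her future control. When he has no such advantage, the separated control is optimal for every $H_1$ (Proposition \ref{prop:exact}).

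The number $\kappa(k)$ is the constant of the Kantorovich inequality \cite{GR59}, which also measures the inefficiency of least squares \cite{BW75}. The number $\Lambda(k)$ comes from an inequality for two \emph{ordered} positive operators. For two operators with spectra in $[1,s]$ and no order relation, positivity of the symmetrized product is guaranteed for $s<3+2\sqrt2$; see Strang \cite{Strang62} and Gustafson \cite{Gustafson68}. Nested information orders our two operators, and this raises the threshold to $9+4\sqrt5=1+k_*$.

Section \ref{sec:form} formulates the game. Section \ref{sec:follower} solves the follower's problem. Section \ref{sec:leader} treats the leader's problem and proves the upper bounds. Section \ref{sec:lower} contains the lower bounds and examples, and Section \ref{sec:concl} concludes. The operator inequality is proved in Appendix \ref{sec:app}.

\section{Problem formulation}\label{sec:form}

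We write $\langle\cdot,\cdot\rangle$ and $|\cdot|$ for the Euclidean inner product and norm, and $(\cdot,\cdot)$ and $\|\cdot\|$ for their $L^2(\Omega)$ counterparts. The vectors $e_1,e_2$ are the standard basis of $\R^2$, and $\mathbf 1=(1,\dots,1)^\top$.

Fix $T>0$. Let $W_1,W_2$ be scalar Brownian motions, and let $N_1,N_2$ be Poisson random measures with mark spaces $E_i$, intensities $\nu_i(de)dt$ and compensated versions $\tilde N_i$. All four are independent, and $\{\mathcal F_t\}$ is their usual filtration. The follower chooses $u_1$ and the leader chooses $u_2$. As in \cite{LS26}, the state $X\in\R^n$ and the scalar observations satisfy
\begin{equation}\label{eq:state}
\left\{\begin{aligned}
dX&=(AX+B_1u_1+B_2u_2)dt+\sum_{i=1}^2C_i\,dW_i+\sum_{i=1}^2\int_{E_i}D_i\,\tilde N_i(de,dt),\\
dY_1&=(H_1X+h_{11}u_1+h_{12}u_2)dt+K_1dW_1+\int_{E_1}f_1\,\tilde N_1(de,dt),\\
dY_2&=(H_2X+h_2u_2)dt+K_2dW_2+\int_{E_2}f_2\,\tilde N_2(de,dt),
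\end{aligned}\right.
\end{equation}
with $X(0)=x_0\in\R^n$ and $Y_i(0)=0$. Player $i$ minimizes
\begin{equation}\label{eq:cost}
J_i=\frac12\E\int_0^T\langle R_iu_i,u_i\rangle dt+\langle\mathbf 1,\E X(T)\rangle+\frac{\theta_i}2\E|X(T)-\E X(T)|^2 .
\end{equation}
Let $\Phi(t,r)$ be the transition matrix of $A$, and put $\Phi(t)=\Phi(T,t)$.

\begin{assumption}\label{A1}
All coefficients are deterministic, measurable and bounded, and so are $K_i^{-1}$ and $f_i^{-1}$. The matrices $R_i$ are symmetric and uniformly positive definite, $\theta_i>0$, and the measures $\nu_i$ are finite.
\end{assumption}

\begin{assumption}[No signalling]\label{A2}
$H_2(t)\Phi(t,r)B_1(r)=0$ for $0\le r\le t\le T$.
\end{assumption}

Assumption \ref{A1} holds throughout, and Assumption \ref{A2} holds everywhere except in Section \ref{sec:signal}.

Let $X^0,Y_1^0,Y_2^0$ solve \eqref{eq:state} with zero controls. Let $\mathbb G=\{\mathcal G_t\}$ and $\mathbb H=\{\mathcal H_t\}$ be the usual filtrations of $(Y_1^0,Y_2^0)$ and of $Y_2^0$. By Assumption \ref{A2}, $Y_2-Y_2^0$ is a causal functional of $u_2$ alone, which the leader can subtract. The follower knows both controls and can likewise recover $(Y_1^0,Y_2^0)$. We therefore use the standard stochastic open-loop classes \cite{GL13}: $u_1$ and $u_2$ are \emph{admissible} if they are square-integrable and progressive for $\mathbb G$ and $\mathbb H$, respectively. The leader announces the process $u_2$, and the follower minimizes $J_1$ with that process fixed.

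\begin{remark}\label{rem:reading}
In \cite{LS26} the leader's filtration is assumed to lie inside the follower's. We secure this by letting the follower see $Y_2$. Some such provision is needed, since $Y_1^0$ is independent of $W_2$ when $H_1\equiv0$. The variance of a vector in \eqref{eq:cost} is read as in the auxiliary problems of \cite{LS26}. In Sections \ref{sec:sharp} and \ref{sec:minimax} the controls do not enter the observations at all. Those examples therefore do not depend on how the circular dependence between controls and observations is resolved.
\end{remark}

Define
\[
Q_i=B_iR_i^{-1}B_i^\top,\qquad \gamma_i(t)=\theta_i\Phi(t)Q_i(t)\Phi(t)^\top,\qquad \Gamma_i(t)=\int_t^T\gamma_i(r)dr .
\]
The \emph{strength} is the largest eigenvalue of $\Gamma_1(0)$. The \emph{Gramians commute} if $\Gamma_1(t)\Gamma_2(t)=\Gamma_2(t)\Gamma_1(t)$ for every $t$. This holds, for example, if $Q_2$ is a constant multiple of $Q_1$, or if both controls move $X(T)$ along one fixed direction. For $k>0$ we write
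\begin{equation}\label{eq:const}
s=1+k,\qquad \tau=\frac{k}{4\sqrt s},\qquad \kappa(k)=1+4\tau^2=\frac{(s+1)^2}{4s},\qquad \Lambda(k)=\Big(\frac{1+\tau^2}{1-\tau^2}\Big)^2 .
\end{equation}
The last constant is used only when $\tau<1$, which is equivalent to $k<k_*$.

\section{The follower's problem}\label{sec:follower}

Write $\hE_t=\E[\,\cdot\,|\mathcal G_t]$ and $\cE_t=\E[\,\cdot\,|\mathcal H_t]$. Let $L^2_0$ be the space of centered, square-integrable, $\mathcal F_T$-measurable random vectors in $\R^n$. On $L_0^2$ define
\begin{equation}\label{eq:ops}
\hS=I+\int_0^T\gamma_1(t)\hE_t\,dt,\qquad \cS=I+\int_0^T\gamma_1(t)\cE_t\,dt,\qquad \sL=\int_0^T\gamma_2(t)\cE_t\,dt .
\end{equation}

\begin{lemma}\label{lem:ops}
These operators are bounded and self-adjoint, and $\sL\ge0$. If the strength is at most $k$, then $I\le\cS\le\hS\le sI$. If the Gramians commute, then $\cS\sL=\sL\cS$.
\end{lemma}

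\begin{proof}
Conditional expectations are orthogonal projections that commute with deterministic matrices. This gives the first claim. Since $\mathcal H_t\subset\mathcal G_t$,
\[
0\le\|\cE_t\gamma_1(t)^{1/2}\lambda\|^2\le\|\hE_t\gamma_1(t)^{1/2}\lambda\|^2\le(\gamma_1(t)\lambda,\lambda).
\]
Integrating in $t$ gives the second. Finally, $\cE_t\cE_r=\cE_{t\wedge r}$ yields
\[
(\cS-I)\sL=\int_0^T(\gamma_1\Gamma_2+\Gamma_1\gamma_2)(t)\cE_t\,dt=-\int_0^T(\Gamma_1\Gamma_2)'(t)\cE_t\,dt .
\]
The same formula with the indices exchanged gives $\sL(\cS-I)$.
\end{proof}

Put $M=X^0(T)-\E X^0(T)$ and $Z=X(T)-\E X(T)$. We exclude the trivial case $M=0$.

\begin{lemma}\label{lem:follower}
For every admissible $u_2$ the follower has a unique optimal control,
\begin{equation}\label{eq:u1}
u_1(t)=-R_1^{-1}B_1^\top\Phi(t)^\top(\mathbf 1+\theta_1\hE_tZ).
\end{equation}
With $u=u_2-\E u_2$, the resulting $Z$ is determined by
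\begin{equation}\label{eq:response}
\hS Z=M+g,\qquad g:=\int_0^T\Phi B_2u\,dt .
\end{equation}
\end{lemma}

\begin{proof}
The functional $J_1$ is continuous and uniformly convex in $u_1$, so it has a unique minimizer. Its derivative in a direction $w$ is
\[
\E\int_0^T\big\langle R_1u_1+B_1^\top\Phi^\top(\mathbf 1+\theta_1Z),w\big\rangle dt .
\]
This vanishes for all admissible $w$ exactly when \eqref{eq:u1} holds. Variation of constants then gives $Z=M+g-\int_0^T\gamma_1\hE_tZ\,dt$.
\end{proof}

By \eqref{eq:u1}, $\E u_1$ does not depend on $u_2$. Completing the square in $\E u_2$ gives
\begin{equation}\label{eq:split}
J_2=J_2^0+\frac12\int_0^T\big|R_2^{1/2}(\E u_2+R_2^{-1}B_2^\top\Phi^\top\mathbf 1)\big|^2dt+\frac{\theta_2}2\risk(u),
\end{equation}
where $J_2^0$ is the leader's value in the game without noise and
\[
\risk(u)=\|Z\|^2+[u,u],\qquad [u,w]:=\theta_2^{-1}\E\int_0^T\langle R_2u,w\rangle dt .
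\]
The mean of $u_2$ can thus be optimized separately. We give every control the optimal mean, and from now on a \emph{control} is a centered admissible control $u$ of the leader. We put $V=\inf_u\risk(u)$ and call $\risk(u)/V$ the \emph{loss} of $u$.

\section{The leader's problem}\label{sec:leader}

\subsection{The optimal control}

For $\lambda\in L_0^2$ define the control
\[
u^\lambda(t)=-\theta_2R_2^{-1}B_2^\top\Phi(t)^\top\cE_t\lambda .
\]
It produces $g=-\sL\lambda$, and $[u^\lambda,u^\mu]=(\sL\lambda,\mu)$.

\begin{lemma}\label{lem:opt}
We have $V=(M,(\hS^2+\sL)^{-1}M)>0$. The optimal control is unique, and it is characterized by $u=u^\lambda$ with $\lambda=\hS^{-1}Z$. Moreover, let $\lambda,\mu\in L_0^2$ with $\mu\ne0$, and let $Z$ correspond to $u^\lambda$. Then
\begin{equation}\label{eq:angle}
V\ge\risk(u^\lambda)\cos^2\angle(\mathbf x,\mathbf y),\qquad \mathbf x=Z\oplus\sL^{1/2}\lambda,\quad \mathbf y=\hS\mu\oplus\sL^{1/2}\mu,
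\end{equation}
where the angle is taken in $L_0^2\oplus L_0^2$.
\end{lemma}

\begin{proof}
For every control $u$ we have $(g,\mu)=-[u,u^\mu]$. Hence \eqref{eq:response} gives
\begin{equation}\label{eq:dual}
(M,\mu)=(Z,\hS\mu)+[u,u^\mu].
\end{equation}
By the Cauchy--Schwarz inequality and minimization over $u$,
\begin{equation}\label{eq:cs}
(M,\mu)^2\le V\,\big((\hS^2+\sL)\mu,\mu\big).
\end{equation}
For $\mu_*=(\hS^2+\sL)^{-1}M$ this says that $V\ge(M,\mu_*)$. The control $u^{\mu_*}$ has $Z=\hS\mu_*$ and $\risk=(M,\mu_*)$, so it is optimal. It is unique by strict convexity. Conversely, if $u=u^\lambda$ and $Z=\hS\lambda$, then \eqref{eq:response} forces $\lambda=\mu_*$.

Finally, $\risk(u^\lambda)=\|\mathbf x\|^2$, and $(M,\mu)=(\mathbf x,\mathbf y)$ by \eqref{eq:dual}. So \eqref{eq:cs} is \eqref{eq:angle}.
\end{proof}

\subsection{The separated control}

The follower's Riccati equation
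\[
\dot P+PA+A^\top P-PQ_1P=0,\qquad P(T)=\theta_1I,
\]
has the solution $P=\theta_1\Phi^\top(I+\Gamma_1)^{-1}\Phi$. Let $\check X(t)=\cE_t[X(t)-\E X(t)]$ be the leader's centered filter, computed under the follower's optimal response. The feedback of \cite[Theorem 4.1]{LS26} is obtained by decoupling the optimality system of \cite[Lemma 4.5]{LS26} with a second Riccati equation. We work with that system directly. Subtracting expectations removes its two embedding constants and leaves the following.

\begin{definition}\label{def:sep}
A control $u$ is \emph{separated} if there are centered, square-integrable, $\mathbb H$-adapted processes $h,m$ and a square-integrable $\mathbb H$-martingale $\mathcal N$ such that
\begin{equation}\label{eq:sep}
\left\{\begin{aligned}
R_2u&=-B_2^\top(m+Ph),\\
dh&=[(A-Q_1P)h-Q_1m]dt,& h(0)&=0,\\
-dm&=(A^\top-PQ_1)m\,dt-d\mathcal N,& m(T)&=\theta_2\check X(T).
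\end{aligned}\right.
\end{equation}
\end{definition}

This makes sense for every $H_1$. It is a fixed-point condition, because $\check X$ depends on the follower's response to $u$.

\begin{lemma}\label{lem:sep}
A control is separated if and only if $u=u^\lambda$ with $\lambda=\cS^{-1}Z$. Consequently, $\lambda\mapsto u^\lambda$ is a bijection from the solutions of
\begin{equation}\label{eq:closed}
(\hS\cS+\sL)\lambda=M
\end{equation}
onto the separated controls, and $\risk(u^\lambda)=((\cS^2+\sL)\lambda,\lambda)$ for each solution.
\end{lemma}

\begin{proof}
Put $p=m+Ph$. By the equation for $P$, system \eqref{eq:sep} is equivalent to
\[
R_2u=-B_2^\top p,\qquad dh=(Ah-Q_1p)dt,\qquad dp=-A^\top p\,dt+d\mathcal N,
\]
with $h(0)=0$ and $p(T)=\theta_2\cE_TZ+\theta_1h(T)$. The equation for $p$ means that $p(t)=\Phi(t)^\top\cE_tp(T)$. The equation for $h$ then gives $\theta_1h(T)=-(\cS-I)p(T)$. So the terminal condition reads $\cS p(T)=\theta_2\cE_TZ$. Since $\cE_T$ commutes with $\cS$, this is $p(T)=\theta_2\cE_T\cS^{-1}Z$. Every step is reversible, which proves the first claim. The rest follows by inserting $Z=\cS\lambda$ and $g=-\sL\lambda$ into \eqref{eq:response}.
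\end{proof}

The optimal control uses $\hS^{-1}Z$, whereas a separated control uses $\cS^{-1}Z$. In other words, the true multiplier $h$ is adapted to the follower's information and has to be filtered, as in \cite{SW04}.

\begin{proposition}\label{prop:exact}
Let Assumptions \ref{A1} and \ref{A2} hold, and suppose that every $\mathbb H$-martingale is a $\mathbb G$-martingale. Then the optimal control is the unique separated control. This applies for every $H_1$ if $H_2\equiv0$.
\end{proposition}

\begin{proof}
The hypothesis gives $\hE_t\cE_T=\cE_t$, so $\hS\cE_T=\cS\cE_T$. The right-hand side is self-adjoint. Hence $\cE_T$ commutes with both $\hS$ and $\cS$, and $\cE_T\hS^{-1}=\cE_T\cS^{-1}$. Since $u^\lambda$ depends only on $\cE_T\lambda$, the conditions in Lemmas \ref{lem:opt} and \ref{lem:sep} coincide. If $H_2\equiv0$, the increments of $Y_2^0$ after time $t$ are independent of $\mathcal F_t$, which gives the hypothesis.
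\end{proof}

\begin{theorem}\label{thm:upper}
Let Assumptions \ref{A1} and \ref{A2} hold, and let the strength be at most $k$.
\begin{enumerate}
\item[(i)] If $k<k_*$, there is exactly one separated control, and its loss is at most $\Lambda(k)$.
\item[(ii)] If the Gramians commute, there is exactly one separated control, and its loss is at most $\kappa(k)$.
\end{enumerate}
The norm of $(\hS\cS+\sL)^{-1}$ is at most $\Lambda(k)^{1/2}$ in case (i) and at most $1$ in case (ii).
\end{theorem}

\begin{proof}
(i) By Lemma \ref{lem:ops} and Lemma \ref{lem:angle}(i),
\[
((\hS\cS+\sL)\lambda,\lambda)\ge(\cS\lambda,\hS\lambda)\ge\Lambda(k)^{-1/2}\|\lambda\|^2 .
\]
The Lax--Milgram lemma gives invertibility and the norm bound. Let $\lambda$ solve \eqref{eq:closed}, and take $\mu=\lambda$ in \eqref{eq:angle}. Then $\mathbf x$ and $\mathbf y$ are the images of the single vector $\lambda\oplus\sL^{1/2}\lambda$ under $\cS\oplus I$ and $\hS\oplus I$. These operators are ordered and lie between $I$ and $sI$. Lemma \ref{lem:angle}(i) gives $\cos^2\angle(\mathbf x,\mathbf y)\ge1/\Lambda(k)$.

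(ii) Now $\sL\cS^{-1}$ is self-adjoint and nonnegative. So $\hS\cS+\sL=(\hS+\sL\cS^{-1})\cS$ is a product of two self-adjoint operators that are at least $I$. This gives invertibility and the norm bound. Take $\mu=\cS\lambda=Z$ in \eqref{eq:angle}. Since $\sL^{1/2}$ commutes with $\cS$, we have $\mathbf y=(\hS\oplus\cS)\mathbf x$. Lemma \ref{lem:angle}(ii) gives $\cos^2\angle(\mathbf x,\mathbf y)\ge1/\kappa(k)$.
\end{proof}

\subsection{A memoryless feedback}

A different choice of gains removes the threshold. The matrix $\Pi=\Phi^\top(I+\Gamma_1+\Gamma_2)^{-1}\Phi$ solves
\[
\dot\Pi+\Pi A+A^\top\Pi-\Pi(\theta_1Q_1+\theta_2Q_2)\Pi=0,\qquad\Pi(T)=I .
\]

\begin{theorem}\label{thm:memoryless}
Let Assumptions \ref{A1} and \ref{A2} hold, and let the strength be at most $k$, where $k>0$ is arbitrary. Exactly one control satisfies
\begin{equation}\label{eq:memoryless}
u(t)=-\theta_2R_2^{-1}B_2^\top\Pi(t)\check X(t),
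\end{equation}
and its loss is at most $\kappa(k)$.
\end{theorem}

\begin{proof}
For any control $u$, variation of constants on $[t,T]$ and \eqref{eq:u1} give
\[
(I+\Gamma_1(t))\cE_tZ=\Phi(t)\check X(t)+\cE_t\int_t^T\Phi B_2u\,dr .
\]
With $w=u-u^Z$ this becomes
\[
(I+\Gamma_1(t)+\Gamma_2(t))\cE_tZ=\Phi(t)\check X(t)+\cE_t\int_t^T\Phi B_2w\,dr .
\]
Therefore \eqref{eq:memoryless} is equivalent to
\[
w(t)=\theta_2R_2^{-1}B_2^\top\Phi^\top(I+\Gamma_1+\Gamma_2)^{-1}\cE_t\int_t^T\Phi B_2w\,dr .
\]
By Gronwall's inequality this holds exactly when $w=0$. By \eqref{eq:response}, the only control with $u=u^Z$ is the one with $Z=(\hS+\sL)^{-1}M$. Take $\lambda=\mu=Z$ in \eqref{eq:angle}. Then $\mathbf y=(\hS\oplus I)\mathbf x$, and Lemma \ref{lem:angle}(ii) applies.
\end{proof}

The identity $u=u^Z$ is the leader's analogue of \eqref{eq:u1}. So \eqref{eq:memoryless} is her open-loop Nash control.

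\section{Lower bounds and examples}\label{sec:lower}

Our examples are built from the following \emph{staged games}. Take $T=5$, $x_0=0$, scalar controls, $R_i=\theta_i=K_1=1$ and $K_2=K>0$. For vectors $v,v',\beta,\beta',\eta,b$, put
\begin{equation}\label{eq:staged}
C_1=v1_{[0,1)}+v'1_{[2,3)},\quad B_1=\beta1_{[1,2)}+\beta'1_{[4,5]},\quad H_2=\eta^\top1_{[3,4)},\quad B_2=b1_{[4,5]} .
\end{equation}
There are no jumps, and all other coefficients vanish. In particular $H_1\equiv0$, and $\mathbb G$ is the filtration of $(W_1,W_2)$. Assumption \ref{A2} holds exactly when $\eta\perp\beta$. Unless stated otherwise, $n=2$. We use the independent standard normal variables
\[
\xi=W_1(1),\qquad\xi'=W_1(3)-W_1(2),\qquad G=W_2(4)-W_2(3).
\]

\subsection{Sharpness of the constants and of the threshold}\label{sec:sharp}

A \emph{delay game} is a staged game with $v'=0$, $\eta\perp\beta$ and $\langle\eta,v\rangle=1$. Such an $\eta$ exists whenever $v\notin\R\beta$. The follower knows the shock $\xi$ at time $1$, and the leader learns $\xi+KG$ by time $4$. Put
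\[
S_0=I+\beta'\beta'^\top,\qquad S=S_0+\beta\beta^\top,\qquad L=bb^\top .
\]
We have $\hE_t\xi=\xi$ for $t\ge1$, $\cE_t\xi=0$ for $t\le3$, and $\|\cE_t\xi-\xi\|\le K$ for $t\ge4$. Hence, as $K\to0$, the following differences tend to zero in $L^2$ for every $y\in\R^2$:
\begin{equation}\label{eq:approx}
M-v\xi,\qquad\hS(y\xi)-(Sy)\xi,\qquad\cS(y\xi)-(S_0y)\xi,\qquad\sL(y\xi)-(Ly)\xi .
\end{equation}
In higher dimensions we identify $\R^2$ with the first two coordinates.

\begin{lemma}\label{lem:limit}
Consider a sequence of games covered by Theorem \ref{thm:upper} with one fixed $k$ and with $\sup\|\sL\|<\infty$. Suppose that the differences \eqref{eq:approx} tend to zero, and that $v=(SS_0+L)x\neq0$. Then the loss of the separated control tends to
\begin{equation}\label{eq:ratio}
\frac{\langle(S_0^2+L)x,x\rangle}{\langle(S^2+L)^{-1}v,v\rangle}.
\end{equation}
\end{lemma}

\begin{proof}
We have $(\hS\cS+\sL)(x\xi)-M\to0$, and the inverses are uniformly bounded by Theorem \ref{thm:upper}. So the solution of \eqref{eq:closed} satisfies $\lambda-x\xi\to0$, and $\risk(u^\lambda)$ tends to the numerator. The same argument with $\hS^2+\sL\ge I$ shows that $V$ tends to the denominator.
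\end{proof}

\begin{theorem}\label{thm:sharp}
The bounds of Theorem \ref{thm:upper} are the suprema of the loss, for every $0<k<k_*$ in case (i) and every $k>0$ in case (ii). Both are approached with $n=2$, scalar controls and $H_1\equiv0$, with either Brownian or Poisson state noise. The bound $\Lambda(k)$ is also approached with constant coefficients and $H_1\equiv0$, if $n$ is unrestricted.
\end{theorem}

\begin{proof}
In Steps 1 and 2 the matrix $SS_0+L$ is invertible: it is positive and diagonal in Step 1, and Lemma \ref{lem:angle}(i) applies in Step 2. So \eqref{eq:ratio} is continuous in $v\neq0$, and the restriction $v\notin\R\beta$ does not affect the supremum.

\emph{Step 1: commuting Gramians.} Take $\beta=\sqrt k\,e_1$, $\beta'=0$, $b=\sqrt s\,e_1$ and $v=e_1$. The strength is $k$, the Gramians commute, and $x=e_1/(2s)$. Then \eqref{eq:ratio} equals
\[
\frac{1+s}{4s^2}\,(s^2+s)=\kappa(k).
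\]

\emph{Step 2: the general case.} For $c>0$ take
\begin{equation}\label{eq:extremal}
\beta'=\sqrt{\frac{k}{3s+1}}\binom{1}{\sqrt s},\qquad
\beta=\sqrt{\frac{2k}{(3s+1)(s+3)}}\binom{2\sqrt s}{-s-1},\qquad b=\sqrt c\,e_2 .
\end{equation}
Comparing entries gives
\[
sI-S=\frac{k}{s+3}\begin{pmatrix}s&\sqrt s\\ \sqrt s&1\end{pmatrix}.
\]
This matrix is nonnegative and singular, so the strength is $k$. Also
\begin{equation}\label{eq:images}
S_0e_1=\frac{4s}{3s+1}\binom1\tau,\qquad Se_1=\frac{4s}{s+3}\binom1{-\tau}.
\end{equation}
Let $x=e_1$, so that $v=SS_0e_1$. As $c\to\infty$, we have $(S^2+L)^{-1}\to e_1e_1^\top/|Se_1|^2$. Hence \eqref{eq:ratio} tends to
\[
\frac{|S_0e_1|^2|Se_1|^2}{\langle S_0e_1,Se_1\rangle^2}=\Lambda(k).
\]

\emph{Step 3: Poisson noise.} Let $N_1$ have one mark and unit intensity. Take $C_1=0$, $D_1=v1_{[0,1)}$ and $f_1=1$, and let $\xi$ be the compensated number of jumps in $[0,1)$. The follower sees these jumps in $Y_1$. So the differences \eqref{eq:approx} still tend to zero, and Steps 1 and 2 are unchanged.

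\emph{Step 4: constant coefficients.} Fix the data $v,\beta,\beta',b$ of Step 2. For $\delta>0$, an $\R^2$-valued polynomial $p$ and an input $w$, consider the finite chain
\[
dz_1=\delta w\,dt,\qquad dz_{j+1}=z_j\,dt,\qquad dy=p(0)w\,dt+\delta^{-1}\sum_{j\ge1}p^{(j)}(0)z_j\,dt,
\]
started at zero. It has constant coefficients, $y(t)=\int_0^tp(t-r)w(r)dr$, and each $z_j$ is proportional to $\delta$.

Attach three such chains, driven by $u_1dt$, $u_2dt$ and $dW_1$, to one common block $y\in\R^2$. Choose their polynomials so that $p(5-\cdot)$ approximates in $L^2(0,5)$ the functions $B_1$, $B_2$ and $C_1$ of \eqref{eq:staged}, respectively. Then choose $\delta$ small. In the resulting games, $\gamma_1$ and $\gamma_2$ approach those of the delay game in $L^1$, and $M-v\xi\to0$. Multiplying the follower's input by factors that tend to $1$ keeps the strength at most $k$.

Take $K_2=1$, and let the leader's sensor read only the chain driven by $W_1$, lengthened if necessary. Then Assumption \ref{A2} holds. For any polynomial $q$ with $q(0)=0$, a constant $H_2$ gives
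\[
Y_2(t)=\int_0^tq(t-r)dW_1(r)+W_2(t).
\]
Given $\varepsilon>0$, choose $q$ (before $\delta$) such that
\[
|q'|\le\varepsilon\ \text{ on }[0,2],\qquad\|\varepsilon q-1_{[3,4]}\|_{L^2(0,4)}\le\varepsilon .
\]
Such a $q$ is obtained by approximating in $C^1$ a suitable smooth function that vanishes on $[0,2]$.

As $\varepsilon\to0$ we have $\varepsilon Y_2(4)\to\xi$, so $\cE_t\xi\to\xi$ for $t\ge4$. By Gaussianity, the conditional mean of $\xi$ given $Y_2$ on $[0,2]$ is $\psi=\int_0^2f\,dY_2$ for a deterministic $f\in L^2(0,2)$. Then
\[
\|f\|_{L^2}^2\le\|\psi\|^2=\E[\xi\psi]=\int_0^2f(t)\int_0^{t\wedge1}q'(t-r)\,dr\,dt\le\sqrt2\,\varepsilon\|f\|_{L^2}.
\]
Hence $\|\cE_t\xi\|^2\le\|\psi\|^2\le2\varepsilon^2$ for $t<2$. The limiting $\gamma_i$ are supported in $[1,2)\cup[4,5]$, where $\hE_t\xi=\xi$. So the differences \eqref{eq:approx} tend to zero, and Lemma \ref{lem:limit} applies.
\end{proof}

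Since $\Lambda(k)\to\infty$ as $k\uparrow k_*$, no finite bound covers all strengths up to $k_*$. Beyond $k_*$ the closed-loop system itself can break down.

\begin{theorem}\label{thm:threshold}
For every $k>k_*$ there are two delay games of strength $k$ with the following properties. The first has no separated control. The second has a line of separated controls, along which the loss is unbounded.
\end{theorem}

\begin{proof}
Use \eqref{eq:extremal}. Put $\varrho=1/(1+K^2)$ and $\bar\xi=\cE_4\xi=\varrho(\xi+KG)$. For $t\in[1,2)$ we have $\hE_t\xi=\xi$, $\hE_t\bar\xi=\varrho\xi$ and $\cE_t\xi=\cE_t\bar\xi=0$. For $t\ge4$, $\hE_t$ fixes both variables and $\cE_t$ maps both to $\bar\xi$.

So the space of vectors $\lambda=x\bar\xi+y(\xi-\bar\xi)$, with $x,y\in\R^2$, contains $M$ and is invariant under the self-adjoint operators \eqref{eq:ops}. The orthogonal projection of any solution of \eqref{eq:closed} onto this space is therefore a solution. In this space \eqref{eq:closed} reads
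\[
(S_0^2+L)x=S_0y=v-\omega\beta,\qquad\omega=\langle\beta,\varrho S_0x+(1-\varrho)y\rangle .
\]
Eliminating $x$ and $y$ leaves the scalar equation
\begin{equation}\label{eq:scalar}
\big(1+\langle\beta,U\beta\rangle\big)\,\omega=\langle\beta,Uv\rangle,\qquad U=\varrho S_0(S_0^2+L)^{-1}+(1-\varrho)S_0^{-1}.
\end{equation}
At $\varrho=1$, the formula for the determinant of a rank-one perturbation gives
\[
1+\langle\beta,U\beta\rangle=\frac{\det(SS_0+L)}{\det(S_0^2+L)}=\frac{\det(SS_0)+c\,\langle S_0e_1,Se_1\rangle}{\det(S_0^2+L)} .
\]
Since $\tau>1$, \eqref{eq:images} shows that this is negative for some $c=c_1$. Fix $K>0$ so small that it remains negative at $c_1$. At $c=0$ we have $U=S_0^{-1}$, and the coefficient is positive. Hence $\langle\beta,U\beta\rangle=-1$ for some $c\in(0,c_1)$. Fix this $c$. Neither $K$ nor $c$ depends on $v$.

If $v\notin\R\beta$ and $\langle\beta,Uv\rangle\ne0$, then \eqref{eq:scalar} has no solution. If instead $v\neq0$ and $\langle\beta,Uv\rangle=0$, then $v\notin\R\beta$ automatically and every $\omega$ is a solution. In that case $\risk(u^\lambda)\ge\|\lambda\|^2\to\infty$ as $|\omega|\to\infty$.
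\end{proof}

\subsection{A lower bound for all linear feedbacks of the filtered state}\label{sec:minimax}

Call $(T,A,B_i,R_i,\theta_i)$ the \emph{plant}. Consider feedbacks
\begin{equation}\label{eq:linear}
u(t)=F_0(t)\check X(t)+\int_0^tF_1(t,r)\check X(r)dr
\end{equation}
with deterministic, bounded, measurable gains. The feedback \eqref{eq:memoryless} has this form. So does that of \cite{LS26}, in which $h$ solves a linear differential equation driven by $\check X$. In both, the gains depend only on the plant. The next theorem shows that no design of this kind improves on the guarantee of Theorem \ref{thm:memoryless}.

\begin{theorem}\label{thm:minimax}
Let $k>0$ and $1\le\sigma<\kappa(k)$. There is a plant of strength $k$, with $n=2$ and scalar controls, that has the following property. For all bounded measurable $F_0,F_1$ there are noise and sensor coefficients, satisfying Assumptions \ref{A1} and \ref{A2} and $H_1\equiv0$, for which no solution of \eqref{eq:linear} has loss at most $\sigma$.
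\end{theorem}

\begin{proof}
Take staged games with $\beta=\sqrt k\,e_1$, $\beta'=0$ and $b=\sqrt c\,e_1$. The plant is determined by $c$. Suppose, for a contradiction, that for every $c>0$ there are gains that admit a solution of loss at most $\sigma$ in each of the games below.

Let $\mathcal E$ be the plane with orthonormal basis $\xi,\xi'$. Given $\chi,\zeta\in\mathcal E$ with $\|\zeta\|=1$, and $\varepsilon>0$, choose $v,v'$ so that $M=(\chi,\varepsilon\zeta)^\top$. Put $\eta=e_2$ and $K=\varepsilon^2$. Then $\cE_t\zeta=0$ for $t\le3$, and
\[
\|\zeta-\cE_t\zeta\|^2=\frac{\varepsilon^2}{\varepsilon^2+(t\wedge4)-3}\qquad(t>3).
\]
The elements of $\mathcal E$ orthogonal to $\zeta$ are independent of $\mathcal H_5$. On $\mathcal Ee_1$ the operator $\hS$ acts as $S=\operatorname{diag}(s,1)$, and $\sL$ tends to $c\,\zeta\zeta^\top$ as $\varepsilon\to0$. As in Lemma \ref{lem:limit}, $V\to\langle\chi,(S^2+c\,\zeta\zeta^\top)^{-1}\chi\rangle$.

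\emph{Step 1: the feedback reduces to one number.} Fix $c$ and its gains, and let $\varepsilon\to0$. Since $\risk(u)\le\sigma V$, the chosen solutions have $u$, $Z$ and $g$ bounded in $L^2$. By \eqref{eq:u1}, $\sup_t\|X(t)-\E X(t)\|$ is bounded too. Put $x(t)=\E[X_1(t)\zeta]$ and $y(t)=\E[u(t)\zeta]$, where subscripts on $X$, $Z$ and $g$ denote coordinates. Then
\[
\E[\check X(t)\zeta]=\E[X(t)\,\cE_t\zeta]=1_{\{t>3\}}\,x(t)e_1+o(1).
\]
The error is bounded, tends to zero for each $t$, and does so uniformly on $[4,5]$.

The function $x$ is constant on $[3,4]$. On $[4,5]$, \eqref{eq:linear} gives, uniformly in $t$,
\[
y(t)=F_0(t)e_1x(t)+\int_3^tF_1(t,r)e_1x(r)dr+o(1),\qquad x(t)=x(3)+\sqrt c\int_4^ty(r)dr .
\]
This is a linear Volterra equation with bounded kernel. Hence
\[
\E[g_1\zeta]=x(5)-x(3)=-\vartheta\,x(3)+o(1),
\]
where $\vartheta$ depends only on $c$ and the gains. Also $x(3)=\E[(Z_1-g_1)\zeta]$.

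The projection of $g_1$ onto $\mathcal E$ is a multiple of $\zeta$. Along a subsequence, the projections of $Z_1$ and $g_1$ onto $\mathcal E$ converge to some $z$ and $a\zeta$. By \eqref{eq:response} and the above,
\begin{equation}\label{eq:limit}
Sz=\chi+a\zeta,\qquad(1-\vartheta)a=-\vartheta\langle z,\zeta\rangle,\qquad|z|^2\le\sigma\langle\chi,(S^2+c\,\zeta\zeta^\top)^{-1}\chi\rangle .
\end{equation}

\emph{Step 2: a first game forces $\vartheta$ to be near $1$.} Take $\chi=\zeta=\xi'$. Then \eqref{eq:limit} gives $a=-\vartheta$, $z=(1-\vartheta)\xi'$ and $(1-\vartheta)^2\le\sigma/(1+c)$. So $\vartheta\to1$ as $c\to\infty$.

\emph{Step 3: in a second game this is costly.} Put $w=(\xi+\sqrt s\,\xi')/\sqrt{1+s}$, and take $\chi=Sw$ and $\zeta\perp w$. By \eqref{eq:limit}, $z$ and $a$ stay bounded as $c\to\infty$, and so $\langle z,\zeta\rangle\to0$. Since also $\langle Sz,w\rangle=\langle Sw,w\rangle>0$, we get $z\to w$. Moreover $(S^2+c\,\zeta\zeta^\top)^{-1}\to ww^\top/|Sw|^2$. The inequality in \eqref{eq:limit} therefore gives
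\[
1\le\sigma\,\frac{\langle Sw,w\rangle^2}{|Sw|^2}=\sigma\,\frac{4s}{(1+s)^2}=\frac{\sigma}{\kappa(k)},
\]
a contradiction.
\end{proof}

\subsection{Games with signalling}\label{sec:signal}

We now drop Assumption \ref{A2} and use the actual observations, as in \cite{LS26}. Consider staged games with $v'=\beta'=0$. The follower acts only on $[1,2)$, where his information is generated by $(W_1,W_2)$ whatever the controls are. So Lemma \ref{lem:follower} and \eqref{eq:split} remain valid.

A centered, square-integrable, $\mathbb G$-progressive $u$ is now admissible if it is adapted to the filtration $\mathbb H^u$ generated by $Y_2$ under the follower's response to $u$. The value $V$ is the infimum of $\risk$ over this class. Such a $u$ is separated if Definition \ref{def:sep} holds with $\mathbb H=\mathbb H^u$. The proof of Lemma \ref{lem:sep} applies to this filtration. Thus $u$ is separated exactly when $u=u^\lambda$ with $\lambda=\cS^{-1}Z$, and then \eqref{eq:closed} holds.

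The next example uses an effect that goes back to Grossman and Stiglitz \cite{GS80}. The more the leader learns from the follower's action, the less reason he has to act.

\begin{theorem}\label{thm:signal}
Fix $k>0$. Consider the staged game with $v=e_1$, $v'=\beta'=0$, $\beta=\sqrt{k/2}\,(e_1+e_2)$, $\eta=e_2$ and $b=e_1/K$, which has strength $k$. Separated controls exist. For some $c_k>0$ and all small $K$, each of them has loss at least $c_kK^{-1/3}$.
\end{theorem}

\begin{proof}
Put $\mathsf Q=\frac k2\int_1^2\hE_t\,dt$ and $\mathsf T=(I+\mathsf Q)^{-1}\mathsf Q$, so that $0\le\mathsf T\le I$. Equation \eqref{eq:response} reads
\begin{equation}\label{eq:sig}
Z_1-Z_2=\xi+g_1,\qquad Z_2=-\mathsf TZ_1 .
\end{equation}
Observing $Y_2$ amounts to observing $\bar Y=Z_2+KG$ and the process $\bar W(t)=W_2(t)-G\min\{(t-3)^+,1\}$. Here $\bar W$ is independent of $\xi$, and $G$ is independent of $(\xi,\bar W,Z_2)$.

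\emph{Step 1: linear controls.} For $\delta\in(0,1]$ put $a=1/\delta-2-2/k$ and $u=Ka(KG-\delta\xi)1_{[4,5]}$. Since $\mathsf T\xi=k\xi/(k+2)$ and $\mathsf TG=0$, the solution of \eqref{eq:sig} is
\[
Z_1=\delta(1+2/k)\xi+aKG,\qquad Z_2=-\delta\xi .
\]
Hence $u=Ka\bar Y1_{[4,5]}$ is admissible. The choice $\delta=\sqrt K$ gives $V=O(K)$.

For these controls $\cS Z=Z$. So $u$ is separated exactly when $K^2a\bar Y=-\cE_4Z_1$, that is, when
\[
aK^2(1+\delta^2+K^2)=\delta^2(1+2/k).
\]
The left-hand side tends to $+\infty$ as $\delta\downarrow0$ and is negative at $\delta=1$. So a separated control exists.

\emph{Step 2: all separated controls.} Let $u=u^\lambda$ be separated, and put $r=\risk(u)^{1/2}$. For $t\le2$ we have $\cE_2\hE_t=\cE_t$, so $\cE_2\hS=\cS\cE_2$. Applying $\cE_2$ to \eqref{eq:closed} gives $(\cS^2+\sL)\cE_2\lambda=0$. Thus $\cE_2\lambda=0$ and $\lambda=Z$. In particular $r^2\ge(\sL Z,Z)\ge K^{-2}\|\cE_4Z_1\|^2$.

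We may assume that $r,K\le1$. Since $\mathsf T^2\le\mathsf T$,
\[
\|Z_2\|^2\le-(Z_2,Z_1)=K(G,Z_1)-(\bar Y,\cE_4Z_1)\le Kr+(r+K)Kr\le3Kr .
\]
Let $\mathcal I$ denote mutual information. The Gaussian rate-distortion bound, data processing and the Gaussian channel capacity bound \cite{CT06} give
\[
\frac12\log\frac1{\|\xi+g_1\|^2}\le\mathcal I(\xi;\bar Y\,|\,\bar W)\le\mathcal I(Z_2;\bar Y)\le\frac12\log\Big(1+\frac{\|Z_2\|^2}{K^2}\Big).
\]
By \eqref{eq:sig}, $\|\xi+g_1\|^2\le2r^2$. Therefore $1\le2r^2(1+3r/K)$. For small $K$ this forces $r>K^{1/3}/2$. So $\risk(u)\ge K^{2/3}/4$, whereas $V=O(K)$.
\end{proof}

\begin{remark}\label{rem:scalar}
Separation also fails for a scalar state. Take $n=1$, $v=\eta=1$, $v'=\beta'=0$, $\beta=\sqrt k$ and $b=\sqrt s$. For $a\in[0,1]$ put $\delta=1/(s-ka)$, and use the control that is constant on $[4,5]$, zero before, and has $g=-a(\delta\xi+KG)$. Then $Z=s^{-1}(1-a\delta)\xi-aKG$, and the centered state on $[3,4]$ is $Z-g=\delta\xi$. So the control is admissible. It is separated when $a=\frac{s}{1+s}\frac{\delta^2}{\delta^2+K^2}$, and this equation has a root in $[0,1]$. As $K\to0$, the root tends to $s/(1+s)$ and $\risk\to(1+s)/(4s^2)$. The choice $a=1/2$ gives $\risk\to1/(s^2+s)$. Hence the lower limit of the loss is at least $\kappa(k)$.
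\end{remark}

\section{Concluding remarks}\label{sec:concl}

When the follower sees both observations and cannot signal, the feedback of \cite{LS26} extends to every $H_1$ as an approximation. Its worst-case loss is exactly $\Lambda(k)$ for $k<8+4\sqrt5$, and for larger $k$ it can be undefined. Among linear feedbacks of the filtered state whose gains depend only on the plant, the best possible guarantee is exactly $\kappa(k)$. Both constants equal $1+k^2/4+O(k^3)$ for small $k$, so separation costs little against a weak follower.

Two questions remain open. Theorem \ref{thm:minimax} does not cover nonlinear feedbacks. For a scalar state with signalling, Remark \ref{rem:scalar} gives a lower bound, and we do not know whether the loss is bounded in terms of $k$.

\appendix
\section{Appendix: An angle inequality for ordered operators}\label{sec:app}

Part (ii) below is a form of the Kantorovich inequality \cite{GR59}. We know no reference for part (i). By \eqref{eq:images}, equality can hold in (i) for every $k$.

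\begin{lemma}\label{lem:angle}
Let $k>0$, and let $s,\tau$ be as in \eqref{eq:const}. Let $S_0,S$ be self-adjoint operators on a real Hilbert space with $I\le S_0\le S\le sI$. For every $x\neq0$,
\[
\text{\rm(i)}\quad\cos\angle(S_0x,Sx)\ge\frac{1-\tau^2}{1+\tau^2},\qquad\qquad\text{\rm(ii)}\quad\cos^2\angle(x,Sx)\ge\frac1{1+4\tau^2}.
\]
\end{lemma}

\begin{proof}
Let $\|x\|=1$, $a=(S_0x,x)$ and $b=(Sx,x)$. The vector $z=S_0x/a-Sx/b$ is orthogonal to $x$. We first show that $\|z\|\le2\tau$.

The operators $T_1=S_0-I$, $T_2=S-S_0$ and $T_3=sI-S$ are nonnegative and sum to $kI$. Put
\[
w_j=(T_jx,x),\qquad(\phi_1,\phi_2,\phi_3)=(1/a,\,0,\,1/b),\qquad\bar\phi=\frac1k\sum_jw_j\phi_j .
\]
Since $z\perp x$, we have $\|z\|^2=\sum_j(\phi_j-\bar\phi)(T_jx,z)$. The Cauchy--Schwarz inequality for the nonnegative forms $(T_j\cdot,\cdot)$ gives
\[
\|z\|^4\le\sum_jw_j(\phi_j-\bar\phi)^2\cdot\sum_j(T_jz,z)=k\|z\|^2\sum_jw_j(\phi_j-\bar\phi)^2 .
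\]
Now $w_1=a-1$ and $w_3=s-b$. With $\delta=1/a-1/b$,
\[
k\sum_jw_j(\phi_j-\bar\phi)^2=k\Big(\frac{a-1}{a^2}+\frac{s-b}{b^2}\Big)-\Big(\frac sb-\frac1a\Big)^2=k\delta-s\delta^2\le\frac{k^2}{4s}=4\tau^2 .
\]
This proves that $\|z\|\le2\tau$.

If $z=0$, part (i) is trivial. Otherwise the line through $S_0x/a$ and $Sx/b$ lies in the hyperplane $\{y:(y,x)=1\}$, so its distance $d$ from the origin is at least $1$. The angle that the two points subtend at the origin is the integral of $(1+t^2)^{-1}$ over an interval of length $\|z\|/d\le2\tau$. It is therefore at most $2\arctan\tau$, which is (i). For (ii) take $S_0=I$. Then $Sx/b=x-z$, so $\tan\angle(x,Sx)=\|z\|\le2\tau$.
\end{proof}

\begin{thebibliography}{99}

\bibitem{BW75} P. Bloomfield, G.S. Watson, The inefficiency of least squares. \emph{Biometrika}, 62, 121-128, 1975.

\bibitem{CT06} T.M. Cover, J.A. Thomas, \emph{Elements of Information Theory}, 2nd ed., Wiley, 2006.

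\bibitem{GL13} T.T. Georgiou, A. Lindquist, The separation principle in stochastic control, redux. \emph{IEEE Trans. Automat. Control}, 58(10), 2481-2494, 2013.

\bibitem{GR59} W. Greub, W. Rheinboldt, On a generalization of an inequality of L.V. Kantorovich. \emph{Proc. Amer. Math. Soc.}, 10, 407-415, 1959.

\bibitem{GS80} S.J. Grossman, J.E. Stiglitz, On the impossibility of informationally efficient markets. \emph{Amer. Econ. Rev.}, 70(3), 393-408, 1980.

\bibitem{Gustafson68} K. Gustafson, The angle of an operator and positive operator products. \emph{Bull. Amer. Math. Soc.}, 74, 488-492, 1968.

\bibitem{LHSZ24} Y.C. Li, Y.Z. Hu, J.T. Shi, and Y.Y. Zheng, A linear-quadratic partially observed Stackelberg stochastic differential game with multiple followers and its application to multi-agent formation control. \emph{arXiv:2412.07159}.

\bibitem{LS26} J.T. Lin, J.T. Shi, A partially observed stochastic linear Stackelberg differential game with Poisson jumps under mean-variance criteria. \emph{arXiv:2601.17362}.

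\bibitem{LMM23} T.A. Lubik, C. Matthes, and E. Mertens, Indeterminacy and imperfect information. \emph{Rev. Econ. Dyn.}, 49, 37-57, 2023.

\bibitem{MZ26} L. Maynard-Zhang, S. Choi, Y. Sattar, Y. Jedra, S. Dean, and M. Fazel, Performance gaps between open-loop, certainty-equivalent, and optimal control under action-dependent observations. \emph{arXiv:2610.33412}.

\bibitem{Moon21} J. Moon, Linear-quadratic stochastic Stackelberg differential games for jump-diffusion systems. \emph{SIAM J. Control Optim.}, 59(2), 954-976, 2021.

\bibitem{SWX16} J.T. Shi, G.C. Wang, and J. Xiong, Leader-follower stochastic differential game with asymmetric information and applications. \emph{Automatica}, 63, 60-73, 2016.

\bibitem{Strang62} W.G. Strang, Eigenvalues of Jordan products. \emph{Amer. Math. Monthly}, 69, 37-40, 1962.

\bibitem{SX23} J.R. Sun, J. Xiong, Stochastic linear-quadratic optimal control with partial observation. \emph{SIAM J. Control Optim.}, 61(3), 1231-1247, 2023.

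\bibitem{SW04} L.E.O. Svensson, M. Woodford, Indicator variables for optimal policy under asymmetric information. \emph{J. Econ. Dyn. Control}, 28(4), 661-690, 2004.

\bibitem{Yong02} J.M. Yong, A leader-follower stochastic linear quadratic differential game. \emph{SIAM J. Control Optim.}, 41(4), 1015-1041, 2002.

\bibitem{ZS22} Y.Y. Zheng, J.T. Shi, A linear-quadratic partially observed Stackelberg stochastic differential game with application. \emph{Appl. Math. Comput.}, 420, 126819, 2022.

\end{thebibliography}
\end{document}
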